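# On the Differential Approach in Non-Decomposable Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a complete and decomposable sum-product network (SPN), one pass of back-propagation yields all marginal posteriors. Peharz et al. observed that this fails when decomposability is relaxed to consistency. We ask whether another backward pass can take its place. First, we show that no exact one exists: under the Strong Exponential Time Hypothesis, computing all marginals of a complete and consistent SPN with $m$ edges takes time $m^{2-o(1)}$. Second, we show that an approximate one exists without any structural condition. For any SPN of degree $D$, the effect of setting one input to zero can be estimated for all inputs at once, to *relative* error $\varepsilon$, in $\tilde O(m\varepsilon^{-2}\log(2D))$ operations. This is a finite-difference counterpart of the Baur–Strassen theorem for monotone circuits. It yields all marginal posteriors of any valid SPN, however small they are. Third, for complete and consistent SPNs we remove the dependence on the degree and also cover retracted evidence.

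## 1 INTRODUCTION

SPNs [Poon and Domingos, 2011] offer two inference mechanisms. An upward pass gives the probability of evidence. A subsequent downward pass, known as the differential approach [Darwiche, 2003], gives the posteriors of all variables. Peharz et al. [2015] showed that the two can come apart. The upward pass is correct in every complete and consistent SPN, but the downward pass need not be. For example, $\frac12\lambda_{X=1}^2+\frac12\lambda_{X=0}$ assigns probability $\frac12$ to $X=1$, while the corresponding derivative is $1$.

This shows that one algorithm fails. It leaves open whether the task is hard: *if an SPN computes each marginal in linear time, can we compute all marginals in nearly linear time?* To our knowledge, this question has not been studied for non-decomposable SPNs. With $m$ edges and $n$ binary variables, separate queries cost $O(mn)$, and so does the known conversion to a decomposable SPN. Plain sampling needs about $1/q$ samples to see a state of probability $q$, and $q$ may be exponentially small.

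Our first result is that the answer is negative for exact inference, assuming the Strong Exponential Time Hypothesis (SETH). The trivial algorithm is then essentially optimal, already for consistent SPNs of depth three.

Our second and main result is that the answer is positive once a small relative error is allowed. We replace derivatives by finite differences and estimate all of them with a randomized backward pass. Its cost is nearly linear whenever the SPN has polynomial degree or polylogarithmic depth. It applies to every arithmetic circuit with nonnegative weights.

Our third result is a simpler pass for complete and consistent SPNs. It is nearly linear for any degree, and approximates everything that the differential approach provides for decomposable SPNs.

We largely use the notation of Peharz et al. [2015]. Let $\mathbf X$ be a set of $n$ random variables (RVs) with finitely many states. Each state $x$ of each $X$ has an indicator variable (IV) $\lambda_{X=x}$, and $\boldsymbol\lambda$ is the vector of all IVs. *Evidence* $\mathcal X$ is a product of nonempty sets of states $\mathcal X[X]$. It is encoded by setting $\lambda_{X=x}=1$ for $x\in\mathcal X[X]$ and all other IVs to $0$. The *modified evidence* $(x,\mathcal X_{-X})$ replaces $\mathcal X[X]$ by $\{x\}$. The vector $\boldsymbol\lambda^{\ell\leftarrow c}$ is $\boldsymbol\lambda$ with entry $\ell$ set to $c$. An estimate $\hat q$ of $q$ has *relative error* $\varepsilon$ if $|\hat q-q|\le\varepsilon q$.

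Upper bounds count operations on real numbers at unit cost, and we do not analyze rounding. A draw from an exponential, Poisson or binomial distribution counts as one operation, since each can be generated in constant expected time [Devroye, 1986]. Lower bounds refer to the word RAM.

Section 2 gives background. Section 3 treats exact inference, and Section 4 presents the randomized passes.

## 2 RELATED WORK

An SPN $\mathcal S$ is a rooted acyclic directed graph whose leaves are IVs and whose internal nodes are weighted sums and products. We assume that weights are positive and that each IV labels at most one leaf. Each node $\mathsf N$ computes a polynomial $\mathsf N(\boldsymbol\lambda)$. Its *scope* is the set of RVs having an IV among its descendants. We write $\mathcal S(\mathcal X)$ for the output on evidence $\mathcal X$, and $P_{\mathcal S}$ for the distribution proportional to $\mathcal S(\mathbf x)$ on full assignments $\mathbf x$.

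Throughout, $m\ge1$ is the number of edges and $D$ is the total degree of $\mathcal S(\boldsymbol\lambda)$. We have $D\le2^m$, and $D\le m^h$ if the depth is $h$.

**Definition 1** [Poon and Domingos, 2011]**.** *An SPN is*

- valid *if $\mathcal S(\mathcal X)=\sum_{\mathbf x\in\mathcal X}\mathcal S(\mathbf x)$ for all evidence $\mathcal X$;*
- complete *if the children of each sum have equal scopes;*
- decomposable *if the children of each product have disjoint scopes;*
- consistent *if no product has IVs for different states of one RV below two different children.*

Complete and consistent SPNs are valid [Poon and Domingos, 2011]. If an RV is in the scopes of two children of a consistent product, exactly one of its IVs lies below that product [Peharz et al., 2015, Proposition 1].

The *network polynomial* (NP) associated with $\mathcal S$ is
$$f(\boldsymbol\lambda)=\sum_{\mathbf x}\mathcal S(\mathbf x)\prod_{X\in\mathbf X}\lambda_{X=\mathbf x[X]}.$$
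At evidence $\mathcal X$, its derivative with respect to $\lambda_{X=x}$ is the unnormalized probability of $(x,\mathcal X_{-X})$ [Darwiche, 2003]. All derivatives of a circuit can be computed in linear time [Baur and Strassen, 1983]. Complete and decomposable SPNs compute $f$, whereas valid SPNs need only agree with $f$ on encodings of evidence.

Polynomial conversions from consistent to decomposable SPNs appear in Peharz et al. [2015] and Zhao et al. [2015], and are sketched by Martens and Medabalimi [2014]. Shih et al. [2019] compute all marginals in linear time for structured decomposable circuits that lack completeness. Broadrick et al. [2025] show that, for general functions, tractable marginals need not make $f$ tractable at real inputs, which represent soft evidence.

The closest earlier results concern counting the descendants of every vertex of a digraph. Exact counting needs essentially quadratic time under SETH [Borassi, 2016], while approximate counting takes nearly linear time by propagating random minima [Cohen, 1997]. This corresponds to networks with at most one sum, placed at the root, and with no completeness requirement. Our lower bound must also enforce completeness, and our algorithms must handle arbitrarily nested sums and products.

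We borrow several further tools. Estimating a quantity from the scale at which an event first appears is familiar from Flajolet and Martin [1985]. Treating abundant particles by their mean flow is a standard approximation in stochastic simulation [Haseltine and Rawlings, 2002]. Our coupling uses pre-drawn lists of moves as in Diaconis and Fulton [1991]. Algorithm 2 combines Cohen's minima with the top-down construction of Maddison et al. [2014].

## 3 EXACT INFERENCE

In the *orthogonal vectors* problem (OV), we are given sets $A,B$ of $r$ binary vectors each. We ask whether some $a\in A$ and $b\in B$ have no common $1$, written $a\perp b$. SETH, which we assume for randomized algorithms, implies that for each $\eta>0$ there is a $c_0$ such that OV in dimension $c_0\log r$ cannot be solved in time $O(r^{2-\eta})$ [Williams, 2005, Impagliazzo et al., 2001]. We use only this consequence.

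**Theorem 1.** *Assume SETH and fix $\eta,c>0$. No bounded-error algorithm performs any of the following tasks in time $O(m^{2-\eta})$ for all complete and consistent SPNs over binary RVs:*

1. *Compute $P_{\mathcal S}(X=1)$ for all $X$, with relative error $1/(3m)$.*
2. *Approximate $f$ within a factor $m^c$, in floating point, at one given input with positive integer entries of $O(\log m)$ bits.*
3. *Output an arithmetic circuit for $f$, where rational constants of either sign are allowed.*

*This holds even for SPNs of depth three with a single sum and unit weights.*

The main obstacle is completeness. A consistent product can cheaply collect the IVs $\lambda_{X_b=1}$ for all $b$ that intersect a given $a$. But it must then also collect $\lambda_{X_b=0}$ for the remaining $b$, and finding these is the hard problem itself. The following lemma avoids this by writing orthogonality as a signed sum of predicates with short certificates for *both* answers. The predicates are the standard ANDs of ORs from query complexity [Buhrman and de Wolf, 2002].

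**Lemma 1.** *Split $k^2$ coordinates into $k$ blocks of size $k$. For $I\subseteq\{1,\dots,k\}$, let $h_I(a,b)=1$ if $a$ and $b$ have a common $1$ in every block $i\in I$, and $h_I(a,b)=0$ otherwise. Then*
$$\sum_I(-1)^{|I|}h_I(a,b)=\mathbb 1(a\perp b).\tag{1}$$
*Moreover, for all $a,b,I$ there is a set $J$ of $k$ coordinates such that $h_I(a',b)=h_I(a,b)$ whenever $a'[J]=a[J]$.*

*Proof.* Equation (1) is the expansion of $\prod_i(1-h_{\{i\}}(a,b))$. If $h_I(a,b)=1$, let $J$ contain one common $1$ from each block in $I$, padded to size $k$. Otherwise, let $J$ be a block in $I$ without a common $1$. □

*Proof of Theorem 1.* Take an OV instance of dimension $c_0\log r$ with $r$ large. Pad the vectors with zeros to dimension $k^2$, where $k=\lceil(\log r)^{2/3}\rceil$.

Introduce a binary RV $X_{b,I}$ for each $b\in B$ and each $I$, so that $n=r2^k$. Every $a\in\{0,1\}^{k^2}$ defines an assignment $\mathbf x^a$ by
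$$\mathbf x^a[X_{b,I}]=\begin{cases}h_I(a,b)&\text{if }|I|\text{ is even,}\\ 1-h_I(a,b)&\text{if }|I|\text{ is odd.}\end{cases}$$
By (1), the number of ones in $\mathbf x^a$ is
$$n/2+|\{b\in B:a\perp b\}|.\tag{2}$$

For each set $J$ of $k$ coordinates and each $\alpha\in\{0,1\}^J$, create a product $\mathsf Q_{J,\alpha}$. Its children are the IVs $\lambda_{X=v}$ such that $\mathbf x^{a'}[X]=v$ for *every* $a'\in\{0,1\}^{k^2}$ extending $\alpha$. There is at least one child, because $h_\emptyset$ is constant. Since $h_I$ is monotone in $a'$, the children are found by testing the extension by zeros and the extension by ones. Now put
$$\mathsf P_a=\prod_{|J|=k}\mathsf Q_{J,a[J]},\qquad\mathcal S=\sum_{a\in A}\mathsf P_a,$$
and discard unreachable nodes.

All IVs below $\mathsf P_a$ agree with $\mathbf x^a$, so every product is consistent. By Lemma 1, each $\mathsf P_a$ has scope $\mathbf X$, so the sum is complete. The size and the construction time are at most $r2^{O(k\log k)}=r^{1+o(1)}$, and $m\ge r$. Furthermore, $\mathcal S(\mathbf x)$ is the number of $a\in A$ with $\mathbf x^a=\mathbf x$. It remains to show that each task decides the OV instance.

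For task 1, the numbers $rP_{\mathcal S}(X=1)$ are integers in $[0,r]$, so rounding recovers them exactly. By (2), their sum is $rn/2$ plus the number of orthogonal pairs.

For task 2, set all $\lambda_{X=0}=1$ and all $\lambda_{X=1}=z$, where $z=\lceil2m^{2c+1}\rceil$. By (2), the value of $f$ is $rz^{n/2}$ if there is no orthogonal pair, and at least $z^{n/2+1}$ otherwise. The ratio exceeds $m^{2c}$.

For task 3, choose a random prime in $[m^4,2m^4]$. The output circuit has a description of $O(m^2\log m)$ bits, so with probability $1-o(1)$ the prime divides none of its denominators. Back-propagation modulo this prime at $\boldsymbol\lambda\equiv1$ gives the integers of task 1.

In each case we would solve OV in time $r^{2-\eta+o(1)}$ for every $c_0$ (we may assume $\eta<1$). This contradicts SETH. □

Task 2 takes linear time when the input encodes evidence. Thus consistency also separates ordinary evidence from soft evidence.

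## 4 RANDOMIZED DIFFERENTIAL APPROACH

Fix any SPN and any nonnegative input $\boldsymbol\lambda$ with $\mathcal S(\boldsymbol\lambda)>0$.

**Definition 2** (Loss)**.** *The* loss *of a leaf $\ell$ is*
$$q_\ell=\frac{\mathcal S(\boldsymbol\lambda)-\mathcal S(\boldsymbol\lambda^{\ell\leftarrow0})}{\mathcal S(\boldsymbol\lambda)}.$$

Suppose that $\mathcal S$ is valid, $\boldsymbol\lambda$ encodes $\mathcal X$, and $\mathcal X[X]$ contains $x$ and at least one other state. Then for $\ell=\lambda_{X=x}$, the vector $\boldsymbol\lambda^{\ell\leftarrow0}$ also encodes evidence, and validity gives
$$q_\ell=P_{\mathcal S}(X=x\mid\mathcal X).\tag{3}$$
All other single-variable posteriors given $\mathcal X$ are trivially $0$ or $1$. So it suffices to estimate all losses.

We first normalize the network locally at $\boldsymbol\lambda$, in the spirit of Peharz et al. [2015]. Evaluate it, delete the nodes of value zero, and then delete unreachable nodes. Deleted leaves have loss zero. For an edge $e$ from a sum $\mathsf S$ to a child $\mathsf C$, let
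$$p_e=w_{\mathsf S,\mathsf C}\,\mathsf C(\boldsymbol\lambda)/\mathsf S(\boldsymbol\lambda).$$
For an edge leaving a product, let $p_e=1$.

Next define *flows*. The root has flow $1$. An edge $e$ leaving $\mathsf N$ has flow $F_e=p_eF_{\mathsf N}$. The flow of any other node is the sum of the flows of its incoming edges. Computing the flows is ordinary back-propagation and takes $O(m)$ operations.

Consider the following *token process*. A token at a sum moves along edge $e$ with probability $p_e$. A token at a product sends one token to each child. All choices are independent.

**Lemma 2.** *Start one token at the root, and let $V_{\mathsf N}$ count the tokens visiting $\mathsf N$. Then $\mathbb E V_{\mathsf N}=F_{\mathsf N}$ and $V_{\mathsf N}\le D$. The expected number of tokens on an edge $e$ is $F_e$. For every leaf,*
$$\Pr[V_\ell\ge1]=q_\ell\qquad\text{and}\qquad F_\ell/D\le q_\ell\le F_\ell.\tag{4}$$

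*Proof.* The expectations satisfy the recursion that defines the flows.

By acyclicity, no token at $\mathsf N$ descends from another token at $\mathsf N$, and each produces at least one token at a leaf. The total number of tokens at leaves is the degree of a monomial of $\mathcal S$. Hence $V_{\mathsf N}\le D$.

By induction from the leaves, a token at $\mathsf N$ sends nothing to $\ell$ with probability $\mathsf N(\boldsymbol\lambda^{\ell\leftarrow0})/\mathsf N(\boldsymbol\lambda)$. Indeed, both quantities multiply at products and are averaged with weights $p_e$ at sums. This gives the equality in (4). The inequalities follow from $V_\ell/D\le\mathbb 1(V_\ell\ge1)\le V_\ell$. □

Thus back-propagation returns the expected number of visits to a leaf, whereas we need the probability of at least one visit.

### 4.1 Arbitrary SPNs

**Theorem 2.** *Let $0<\varepsilon,\delta\le\frac12$. Given any SPN and a nonnegative input with positive output, one can estimate all losses in*
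$$O\!\left(m\,\varepsilon^{-2}\log(mD/\varepsilon)\log(m/\delta)\right)$$
*operations. With probability at least $1-\delta$, all estimates have relative error $\varepsilon$. In particular, this bound applies to all single-variable posteriors of a valid SPN.*

If we start a Poisson number of tokens with mean $t$, then leaf $\ell$ is missed with probability $e^{-tq_\ell}$. This reveals $q_\ell$ at the scale $t\approx1/q_\ell$. However, every leaf may need its own scale, and one full pass per scale is again quadratic. We therefore simulate each edge only at scales where its expected number of tokens is neither very large nor very small. Put
$$\gamma=\varepsilon/80,\qquad K=6mD/\gamma^3.$$

**Definition 3** (Active Edges)**.** *At scale $t>0$, a node is* heavy *if $tF_{\mathsf N}>K$, and* light *otherwise. An edge is* negligible *if $tF_e<\gamma/m$. It is* active *if it is not negligible and enters a light node.*

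Every active edge satisfies
$$\gamma/m\le tF_e\le K.\tag{5}$$
The children of a heavy product are heavy. Hence a heavy node with an active outgoing edge is a sum.

**Algorithm 1** One trial at scale $t$

1. If the root is light, give it $\mathrm{Poisson}(t)$ tokens.
2. Visit the nodes $\mathsf N$ with active outgoing edges, parents before children.
   - If $\mathsf N$ is heavy, send an independent $\mathrm{Poisson}(tF_e)$ number of tokens along each active outgoing edge $e$.
   - If $\mathsf N$ is a light product, copy its tokens to each active outgoing edge.
   - If $\mathsf N$ is a light sum, distribute its tokens according to the $p_e$, and keep only those on active edges.
3. Call a light leaf *missed* if it received no token.

Tokens are stored as counts. A light sum needs one binomial draw per active edge, with all its other edges pooled into one category. A trial therefore takes time linear in the number of active edges.

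The trial ignores every correlation that passes through a heavy node. The following lemma shows that this is harmless.

**Lemma 3.** *For every $t>0$ and every light leaf $\ell$, Algorithm 1 misses $\ell$ with a probability within $3\gamma$ of $e^{-tq_\ell}$.*

*Proof.* Give each sum an infinite list of independent outgoing edges, drawn according to the $p_e$. A sum holding $v$ tokens sends them along the first $v$ entries of its list. For fixed lists, the count on each edge is then a nondecreasing function of the count at the node it leaves. Let $\Pi$ be an independent Poisson process of rate one.

We run three processes on the same lists, always treating parents before children.

- The processes $V^-$ and $V^+$ are ordinary token processes, started with $\Pi((1-\gamma)t)$ and $\Pi((1+\gamma)t)$ tokens.
- In the process $U$, each heavy node ignores incoming tokens and holds $W_{\mathsf N}\sim\mathrm{Poisson}(tF_{\mathsf N})$ tokens, drawn independently of everything else. A light root holds $\Pi(t)$ tokens. Every other light node holds what it receives.

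In each process, the count at a node is independent of that node's list. So $V^\pm$ indeed have the law of the token process, and
$$\Pr[V^\pm_\ell=0]=e^{-(1\pm\gamma)tq_\ell}.$$

We first show that $U$ usually lies between $V^-$ and $V^+$. The count $V^\pm_{\mathsf N}$ is a sum of a Poisson number of independent copies of $V_{\mathsf N}$. By Lemma 2, its mean is $(1\pm\gamma)tF_{\mathsf N}$ and its variance is
$$(1\pm\gamma)\,t\,\mathbb E V_{\mathsf N}^2\le2DtF_{\mathsf N}.$$
For heavy $\mathsf N$, each of $V^+_{\mathsf N}-W_{\mathsf N}$ and $W_{\mathsf N}-V^-_{\mathsf N}$ thus has mean $\gamma tF_{\mathsf N}$ and variance at most $3DtF_{\mathsf N}$. By Chebyshev's inequality, each is negative with probability at most
$$\frac{3D}{\gamma^2tF_{\mathsf N}}<\frac{3D}{\gamma^2K}=\frac{\gamma}{2m}.$$

There are at most $2m$ nodes. So with probability at least $1-\gamma$, we have $W_{\mathsf N}\le V^+_{\mathsf N}$ at all heavy nodes. In that event, induction from the root gives $U_{\mathsf N}\le V^+_{\mathsf N}$ at *all* nodes. It holds at a light root because $\Pi$ is nondecreasing, and at the other light nodes because the edge counts are monotone. In the same way, $V^-\le U$ everywhere with probability at least $1-\gamma$. Therefore
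$$e^{-(1+\gamma)tq_\ell}-\gamma\;\le\;\Pr[U_\ell=0]\;\le\;e^{-(1-\gamma)tq_\ell}+\gamma.$$
For $y\ge0$ we have $|e^{-(1\pm\gamma)y}-e^{-y}|\le\gamma ye^{-y/2}\le\gamma$. Hence $\Pr[U_\ell=0]$ is within $2\gamma$ of $e^{-tq_\ell}$.

It remains to compare $U$ with Algorithm 1. By Poisson thinning, the edges leaving a heavy sum carry independent $\mathrm{Poisson}(tF_e)$ counts in $U$. So on light nodes, Algorithm 1 has the law of $U$ modified to discard tokens on negligible edges. Induction from the root gives $\mathbb E U_{\mathsf N}=tF_{\mathsf N}$ for all nodes. The expected number of tokens on negligible edges in $U$ is therefore at most $\gamma$, and with probability at least $1-\gamma$ the modification changes nothing. □

*Proof of Theorem 2.* For each remaining leaf, define its set of scales
$$\mathcal T_\ell=\{t=2^j:\ j\in\mathbb Z,\ \tfrac12\le tF_\ell\le D\}.$$
This set has at most $m+2$ elements, and $\ell$ is light at each of them. By (4), it contains a scale with $\frac12<tq_\ell\le1$.

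At every scale belonging to some $\mathcal T_\ell$, run
$$R=\left\lceil\frac{1}{2\gamma^2}\ln\frac{2m(m+2)}{\delta}\right\rceil$$
independent trials. For $t\in\mathcal T_\ell$, let $\pi_{\ell,t}$ be the fraction of trials that miss $\ell$. There are at most $m(m+2)$ such pairs $(\ell,t)$. By Lemma 3 and Hoeffding's inequality, with probability at least $1-\delta$ all of them satisfy
$$|\pi_{\ell,t}-e^{-tq_\ell}|\le4\gamma\le0.05.\tag{6}$$

Assume (6). For each leaf, choose any $t\in\mathcal T_\ell$ with $\pi_{\ell,t}\in[0.3,0.7]$, and output
$$\hat q_\ell=-\frac{\ln\pi_{\ell,t}}{t}.$$
Such a scale exists, because the one with $\frac12<tq_\ell\le1$ qualifies. For the chosen scale, (6) gives $e^{-tq_\ell}\in[0.25,0.75]$, and in particular $tq_\ell>\frac14$. The logarithm is $4$-Lipschitz on this interval, so
$$|t\hat q_\ell-tq_\ell|\le16\gamma\le\varepsilon\,tq_\ell.$$

We now bound the cost. By (5), each edge is active at no more than
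$$1+\log_2(Km/\gamma)=O(\log(mD/\varepsilon))$$
scales of the form $2^j$. Scan the edges once in topological order of the nodes they leave, and append each edge to the lists of its active scales. Similarly, append each leaf $\ell$ to the lists of the scales in $\mathcal T_\ell$. The lists have total length $O(m\log(mD/\varepsilon))$. With a search tree on the scales, building them costs no more than the stated bound. One trial at each scale takes time linear in the total length, and we repeat this $R$ times. The claim about posteriors follows from (3). □

The proof never uses that the leaves are IVs, so it holds for every arithmetic circuit with nonnegative weights. This gives an extension that is useful even for decomposable SPNs. A *clause* is a disjunction of events $X=x$.

**Corollary 1.** *Given a valid SPN, evidence of positive probability, and clauses of total length $M$, the posteriors of all clauses can be estimated as in Theorem 2, with $m$ replaced by $m+M$.*

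*Proof.* A clause containing all admissible states of some RV has posterior $1$. For every other clause, introduce a new leaf of value $1$, and multiply each IV of the clause by it. Setting this leaf to zero sets all those IVs to zero. By validity, its loss is the posterior of the clause. The new circuit has $O(m+M)$ edges and degree at most $D(M+1)$. □

It is essential in Theorem 2 that inputs are *lowered*. Given an OV instance with $0\notin A$, consider
$$\sum_{a\in A}\ \prod_{j:\,a_j=1}\Big(y+\sum_{b\in B:\,b_j=0}\lambda_b\Big)$$
with all inputs zero. Raising $\lambda_b$ to $1$ makes the output positive exactly when $b$ is orthogonal to some $a\in A$. Under SETH, the corresponding differences therefore admit no relative approximation in time $O(m^{2-\eta})$.

### 4.2 Consistent SPNs

Theorem 2 leaves two gaps for consistent SPNs. Their degree can be exponential in $m$. Also, the differential approach provides $\mathcal S(x,\mathcal X_{-X})$ for states $x$ that the evidence excludes, which requires raising an input. Consistency lets us close both gaps.

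**Theorem 3.** *Let $\mathcal S$ be complete and consistent, let $\mathcal X$ be any evidence, and let $0<\varepsilon,\delta\le\frac12$. In $O(m\varepsilon^{-2}\log(m/\delta))$ operations, one can estimate $\mathcal S(x,\mathcal X_{-X})$ for every leaf $\lambda_{X=x}$. With probability at least $1-\delta$, all estimates have relative error $\varepsilon$. The values with $x\notin\mathcal X[X]$ are computed exactly.*

For admissible states we use Algorithm 2 on the normalized network. This network is still complete and consistent, since the deletions preserve the scopes of the remaining nodes. We add a virtual edge of flow $1$ into the root. The exponential distribution with rate $\rho$ is denoted by $\mathrm{Exp}(\rho)$.

**Algorithm 2** Propagate arrival times

1. Label the virtual edge with a draw from $\mathrm{Exp}(1)$.
2. Visit all nodes $\mathsf N$, parents before children. Let $T_{\mathsf N}$ be the smallest label $T_e$ of an incoming edge.
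   - If $\mathsf N$ is a product, label all outgoing edges with $T_{\mathsf N}$.
   - If $\mathsf N$ is a sum, pick one outgoing edge according to the $p_e$ and label it with $T_{\mathsf N}$. Label every other outgoing edge $e$ with $T_{\mathsf N}$ plus an independent draw from $\mathrm{Exp}(F_e)$.

The proof rests on two lemmas.

**Lemma 4.** *In a complete and consistent SPN, Algorithm 2 gives $T_\ell\sim\mathrm{Exp}(q_\ell)$ for every leaf of the normalized network.*

*Proof.* Let $\ell=\lambda_{X=x}$. Say that a node *fixes* $X$ to $x'$ if $\lambda_{X=x'}$ is the only IV of $X$ among its descendants. Call it *free* if there are at least two such IVs. Parents of free nodes are free. By completeness, all children of a free sum contain $X$ in their scope. By consistency, exactly one child of a free product does.

Regard the virtual edge as leaving a free node. Let $E_x$ be the set of edges from free nodes to nodes that fix $X$ to $x$. We prove three claims, which together give the lemma.

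*(i) $\sum_{e\in E_x}F_e=q_\ell$.* Start one token on the virtual edge. A token at a free node sends exactly one token to a child containing $X$. Hence exactly one token ever passes from a free node to a node fixing $X$. By completeness, its descendants reach an IV of $X$. This IV is $\ell$ exactly when the token used an edge of $E_x$. Taking expectations and using Lemma 2 proves the claim.

*(ii) The labels $T_e$, $e\in E_x$, are independent with $T_e\sim\mathrm{Exp}(F_e)$.* The order of processing does not affect the law of the labels, so process the free nodes first. Call a labeled edge *open* if it enters an unprocessed node containing $X$. We show by induction that the open edges carry independent $\mathrm{Exp}(F_e)$ labels. This holds initially.

When a free node $\mathsf N$ is processed, all its incoming edges are open. Thus $T_{\mathsf N}\sim\mathrm{Exp}(F_{\mathsf N})$, independently of the other open labels. A product opens exactly one edge, with label $T_{\mathsf N}$ and flow $F_{\mathsf N}$.

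For a sum, consider independent $\mathrm{Exp}(F_e)$ variables on its outgoing edges. Their minimum has law $\mathrm{Exp}(F_{\mathsf N})$. Independently of its value, it is attained at $e$ with probability $p_e$. Given both, the excesses on the other edges are independent $\mathrm{Exp}(F_e)$ variables. This is exactly the law generated by Algorithm 2, so the invariant is kept. Once all free nodes are processed, every edge of $E_x$ is open.

*(iii) $T_\ell=\min_{e\in E_x}T_e$.* Walk upward from $\ell$ along incoming edges of smallest label. Labels do not increase, and the walk meets $E_x$. This gives "$\ge$".

Conversely, every internal node $\mathsf N$ containing $X$ passes the label $T_{\mathsf N}$ to some child containing $X$. Start with any $e\in E_x$ and follow such edges downward. Labels again do not increase, and the walk ends at an IV of $X$, which must be $\ell$. This gives "$\le$". □

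**Lemma 5.** *In a complete and consistent SPN, all values $\mathcal S(x,\mathcal X_{-X})$ for leaves $\lambda_{X=x}$ with $x\notin\mathcal X[X]$ can be computed exactly in $O(m)$ operations.*

*Proof.* Work in the original network. Treat unary products as sums and split larger products into binary ones. This preserves completeness and consistency. Let $\boldsymbol\lambda$ encode $\mathcal X$. For each node, define a nonnegative vector $\Delta_{\mathsf N}$, indexed by the leaves of value zero:
$$\Delta_{\mathsf N}(\ell)=\mathsf N(\boldsymbol\lambda^{\ell\leftarrow1})-\mathsf N(\boldsymbol\lambda).$$
By validity, the entries of $\Delta_{\mathrm{root}}$ are the desired values.

At a sum, $\Delta$ is the weighted sum of the children's vectors. At a product $\mathsf P$ with children $\mathsf C,\mathsf C'$,
$$\Delta_{\mathsf P}(\ell)=\mathsf C'(\boldsymbol\lambda)\Delta_{\mathsf C}(\ell)+\mathsf C(\boldsymbol\lambda)\Delta_{\mathsf C'}(\ell)+\Delta_{\mathsf C}(\ell)\Delta_{\mathsf C'}(\ell).$$

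Suppose the last term is positive for $\ell=\lambda_{X=x}$. Then $\ell$ lies below both children, so by consistency it is the only IV of $X$ below them. By completeness, every monomial of either child contains $\ell$. Hence $\Delta_{\mathsf C}$ and $\Delta_{\mathsf C'}$ vanish outside $\ell$. As a vector, the last term is therefore always $\beta\Delta_{\mathsf C}$, where $\beta=\|\Delta_{\mathsf C'}\|_1$ if the two vectors have the same one-element support, and $\beta=0$ otherwise.

Thus at every internal node, $\Delta_{\mathsf N}$ is a nonnegative linear combination of the children's vectors. An upward pass finds the coefficients by storing $\mathsf N(\boldsymbol\lambda)$, the norm $\|\Delta_{\mathsf N}\|_1$, and the support of $\Delta_{\mathsf N}$. The support is replaced by a flag once it has two elements.

Finally, $\Delta_{\mathrm{root}}(\ell)$ is the sum, over all paths from the root to $\ell$, of the products of these coefficients. One downward pass computes all these sums. □

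*Proof of Theorem 3.* Lemma 5 handles the excluded states. Let $x\in\mathcal X[X]$ and $\ell=\lambda_{X=x}$. If $\mathcal S(\mathcal X)=0$, the desired value is zero. If $\mathcal X[X]=\{x\}$, it is $\mathcal S(\mathcal X)$. Otherwise it is $\mathcal S(\mathcal X)\,q_\ell$ by (3), which is zero for deleted leaves.

For the remaining leaves, run Algorithm 2 independently $R$ times, at cost $O(m)$ each. Estimate $q_\ell$ by the reciprocal of the average of $T_\ell$. By Lemma 4, $q_\ell T_\ell\sim\mathrm{Exp}(1)$. By the Chernoff bound, the average of $R$ such variables is within $\varepsilon/2$ of $1$ except with probability $2e^{-\Omega(R\varepsilon^2)}$. When it is, the estimate has relative error $\varepsilon$. A union bound over the leaves shows that $R=O(\varepsilon^{-2}\log(m/\delta))$ suffices. □

## 5 CONCLUSION

We asked whether the failure of the differential approach in non-decomposable SPNs can be repaired. Under SETH it cannot be repaired exactly, even for complete and consistent SPNs of depth three. Up to a small relative error, it can be repaired in nearly linear time for all complete and consistent SPNs, and for all valid SPNs of polynomial degree. The algorithm for valid SPNs estimates finite differences in arbitrary monotone circuits.

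Two quantitative questions remain. Theorem 1 excludes running time $m^{1+o(1)}\varepsilon^{-1+\eta}$, while our algorithms scale as $\varepsilon^{-2}$. We also do not know whether the factor $\log D$ can be removed for all valid SPNs.

## References

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

M. Borassi. A note on the complexity of computing the number of reachable vertices in a digraph. *Information Processing Letters*, 116, 2016.

O. Broadrick, S. Agarwal, G. Van den Broeck, and M. Bläser. The limits of tractable marginalization. In *Proceedings of ICML*, 2025.

H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288, 2002.

E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55, 1997.

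A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50, 2003.

L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino*, 49, 1991.

P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences*, 31, 1985.

E. L. Haseltine and J. B. Rawlings. Approximate simulation of coupled fast and slow reactions for stochastic chemical kinetics. *Journal of Chemical Physics*, 117, 2002.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

C. J. Maddison, D. Tarlow, and T. Minka. A\* sampling. In *Proceedings of NIPS*, 2014.

J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

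R. Peharz, S. Tschiatschek, F. Pernkopf, and P. Domingos. On theoretical properties of sum-product networks. In *Proceedings of AISTATS*, 2015.

H. Poon and P. Domingos. Sum-product networks: a new deep architecture. In *Proceedings of UAI*, 2011.

A. Shih, G. Van den Broeck, P. Beame, and A. Amarilli. Smoothing structured decomposable circuits. In *Proceedings of NeurIPS*, 2019.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

H. Zhao, M. Melibari, and P. Poupart. On the relationship between sum-product networks and Bayesian networks. In *Proceedings of ICML*, 2015.
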